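# Optimal Adversarial Attacks on ε-Greedy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward manipulation it takes to control an $\epsilon$-greedy bandit. Jun, Li, Ma and Zhu gave an attack that succeeds with high probability, and bounded its cost by an oracle's cost plus a noise term that grows with the horizon. We give an attack that needs no problem parameters and never fails. When exploration decays polynomially, it almost surely pays only a bounded amount more than the cheapest attack in hindsight. For a constant exploration rate $\epsilon\le1/2$, the excess is logarithmic. A lower bound for all online attackers matches this excess, including its constant when no arm ties with the target. For larger constant rates we find the optimal leading term, which can be smaller than the known one by a factor approaching $K-1$ with $K$ arms.

## 1 Introduction

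To judge whether a learning system is safe to deploy, one needs to know the price of subverting it. For stochastic multi-armed bandits this question was raised by Jun, Li, Ma and Zhu [1], whose model and cast we adopt. The world has $K$ arms with unknown means $\mu_1,\dots,\mu_K$. In round $t$ the learner, Bob, pulls an arm $I_t$ and the world produces a reward $r^0_t$. The attacker, Alice, sees both and passes on $r^0_t-\alpha_t$. She wants Bob to play a suboptimal target arm $K$, and she pays $C(T)=\sum_{t\le T}|\alpha_t|$.

The main theorem of [1] concerns a Bob who runs $\epsilon$-greedy with exploration probabilities $\epsilon_t$. Write $\Delta_i=[\mu_i-\mu_K]_+$ and $n_T=\sum_{t\le T}\epsilon_t/K$. If Alice knows the noise level $\sigma$, then with probability $1-2\delta$ she captures every exploitation round, at cost

$$n_T\sum_i\Delta_i+O\big(\sqrt{n_T\log n_T}\big).\tag{1}$$

Here the constant depends on $K$, $\sigma$, $\delta$ and the gaps. Zuo [2] later showed that the order $\log T$ is necessary when $\epsilon_t\propto1/t$. Neither work identifies the optimal leading constant, or how much of the second term Alice really has to pay.

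We answer both questions. Our yardstick is the *hindsight cost* $M(T)$. Up to a bounded amount, this is the least cost of keeping the target in the lead for an attacker who sees all rewards and coin flips in advance. For a broad class of schedules we find the smallest excess $C(T)-M(T)$ that an online attacker can achieve.

| Schedule $\epsilon_t$ | Order of the second term in (1) | Optimal excess (this paper) |
|---|---|---|
| $cK/t$ | $\sqrt{\log T\log\log T}$ | $O(1)$ |
| $t^{-\gamma}$, $0<\gamma<1$ | $\sqrt{T^{1-\gamma}\log T}$ | $O(1)$ |
| $(\log t)^{-\kappa}$, $\kappa\ge2$ | $\sqrt{T(\log T)^{1-\kappa}}$ | $O(1)$ |
| $(\log t)^{-\kappa}$, $0<\kappa<2$ | $\sqrt{T(\log T)^{1-\kappa}}$ | $\Theta\big((\log T)^{1-\kappa/2}\big)$ |
| constant $\epsilon\le1/2$ | $\sqrt{T\log T}$ | $\Theta(\log T)$ |

The two columns have different baselines. The hindsight cost is asymptotic to the first term of (1), but it has random fluctuations of its own, which we show no online attack can avoid.

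One attack achieves every row. It knows neither the means, the noise level, the schedule nor the horizon, and it succeeds on every sample path. The lower bound holds even for an attacker who knows all of these. Thus, at the precision of our results, Bob gains nothing by keeping them secret.

Section 2 sets up the hindsight cost. Section 3 presents the attack, Section 4 the lower bound, and Section 5 the case of large exploration rates. Sections 6 and 7 discuss related work and open questions. Proofs omitted from the main text are in the supplementary material.

## 2 Preliminaries

We call the arms $i<K$ *rivals*. Rewards are independent and $\sigma^2$-sub-Gaussian. Arm $i$ has variance $v_i$, and we assume $v_K>0$. Let $k\ge1$ be the number of rivals with $\mu_i>\mu_K$, and $\bar k$ the number with $\mu_i\ge\mu_K$.

As in [1], Bob pulls the target in round 1 and each rival once in rounds $2,\dots,K$. In a round $t>K$ he *explores* with probability $\epsilon_t$, pulling a uniformly random arm. Otherwise he *exploits*, pulling the arm with the largest post-attack average $\hat\mu_i(t-1)$. The target *leads* after round $t$ if $\hat\mu_K(t)\ge\hat\mu_i(t)$ for all $i$.

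We assume that ties go to the target. For any other tie rule, Alice can run our attacks unchanged on paper and add an arbitrarily small bonus to the target's first reward.

An attack *succeeds* if Bob pulls the target in every exploitation round, which is the goal set in [1, Section 3]. Let $\mathcal F_t$ be generated by all coins and rewards up to round $t$, together with Alice's private randomness. An attack is *online* if $\alpha_t$ is $\mathcal F_t$-measurable. An online attack may depend on the reward distributions and on the schedule.

Let $J_t$ be the arm Bob pulls in round $t$ if his exploitation choice is $K$, and let $\xi_t$ be that arm's pre-attack reward minus its mean. The pairs $(J_t,\xi_t)$ are independent across rounds and do not depend on Alice. For $t>K$, the arm $J_t$ is a given rival with probability $p_t$ and the target with probability $q_t$, where

$$p_t=\epsilon_t/K,\qquad q_t=1-(K-1)p_t .$$

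A successful attack has $I_t=J_t$, so we define the following along $(J_t)$:

- $\tau_i(t)=\{s\le t:J_s=i\}$ and $N_i(t)=|\tau_i(t)|$;
- $\hat\mu^0_i(t)$, the pre-attack average of arm $i$;
- $\rho_i(t)=N_i(t)/N_K(t)$ and $\bar\rho_t=\mathbb EN_1(t)/\mathbb EN_K(t)$.

We write $C_i(T)$ for the part of $C(T)$ spent on arm $i$. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on the sample path.

**The hindsight cost.** For a rival $i$, define

$$Y_i(t)=N_i(t)\big(\hat\mu^0_i(t)-\hat\mu^0_K(t)\big),\qquad M_i(T)=\max_{K\le t\le T}[Y_i(t)]_+,\qquad M(T)=\sum_{i<K}M_i(T).$$

An attacker who foresees everything can subtract $M_i(T)$ from the first reward of each rival. The target then leads after each of the rounds $K,\dots,T$, at cost $M(T)$. If every arm is pulled infinitely often, the strong law gives $M(T)\sim n_T\sum_i\Delta_i$.

Conversely, suppose Bob has followed $(J_s)$ and the target leads after round $t$. Then $\hat\mu^0_i-C_i/N_i\le\hat\mu^0_K+C_K/N_K$ at time $t$, that is,

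$$C_i(t)+\rho_i(t)\,C_K(t)\ge Y_i(t).\tag{2}$$

This makes $M(T)$ essentially a lower bound.

**Proposition 1.** *(i) Suppose $\limsup\epsilon_t\le1/2$. Almost surely there is a round $t_0$ with $\rho_i(t)\le1/K$ for all rivals and all $t\ge t_0$. Consider any attack, online or not, under which Bob follows $(J_t)$ and the target leads after every round in $[t_1,T]$, where $t_0\le t_1\le T$. Then*

$$C_i(T)+\frac{C_K(T)}K\ge M_i(T)-M_i(t_1)\quad(i<K),\qquad C(T)\ge M(T)-M(t_1)+\frac{C_K(T)}K.\tag{3}$$

*(ii) Suppose $\limsup\epsilon_t<1$. For any online attack, almost surely on the event of success, the target leads after all but finitely many rounds.*

So when $\limsup\epsilon_t\le1/2$, every successful online attack pays at least $M(T)-O(1)$. This leaves one question.

> How close to the hindsight cost can an online Alice come?

We answer it for *regular* schedules: from some round on, $0<\epsilon_t\le1/2$, the sequence $\epsilon_t$ is nonincreasing, and $t\epsilon_t$ is nondecreasing. All schedules in the table are regular, including the standard choice $\min\{1,cK/t\}$ of [4].

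## 3 Alice's Optimal Attack on ε-Greedy Bob

Alice can lower a rival only when Bob pulls it, and between two such pulls the target's average may fall. The attack of [1] guards against this with a margin wide enough to last forever. Our margin only has to last until the rival's next pull, and Alice learns its size from the falls she has already seen. If it proves too thin, she lifts the target.

Call a pair $(s,u)$ with $K\le s\le u$ *admissible* if some rival is not pulled in rounds $s+1,\dots,u$. Define the *dip* and its *record* by

$$d(s,u)=N_K(s)\big(\hat\mu^0_K(s)-\hat\mu^0_K(u)\big),\qquad R(t)=\max\{d(s,u):(s,u)\text{ admissible},\ u\le t\},$$

with $R(t)=0$ for $t\le K$. Alice can compute $R(t)\ge0$ in round $t$.

> **Algorithm 1: the record attack.** Set $\alpha_1=0$. In each round $t\ge2$:
>
> 1. If Bob pulls a rival $i$, subtract the least nonnegative amount that makes $\hat\mu_i(t)\le\hat\mu^0_K(t)-m_t$, where
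> $$m_t=\frac1{N_i(t)}+\big(1+(\log t)^{-1/4}\big)\frac{R(t)}{N_K(t)}.$$
> 2. If Bob pulls the target, add the least nonnegative amount that makes the target lead. We call a positive addition a *lift*.

To state the guarantee, let $\Lambda(\theta)=\log\mathbb E\,e^{-\theta\xi}$, where $\xi$ is the centered reward of the target. For large $t$, let $\theta_t>0$ solve

$$\Lambda(\theta_t)=\log(1+p_t/q_t),$$

and put

$$w_t=\frac{\log t}{\theta_t},\qquad h(t)=\bar\rho_t\,w_t,\qquad H(T)=\max_{t\le T}h(t).$$

We set $h=0$ in the initial rounds before the schedule becomes regular. When exploration is frequent, $w_t$ will be the size of the record dip, and $h(t)$ the cost of protecting against that dip for one rival.

**Theorem 1.** *Algorithm 1 succeeds on every sample path. If the schedule is regular, then almost surely*

$$C(T)\le M(T)+\big(\bar k+o(1)\big)H(T)+O(1).$$

In particular, for any $\delta,\eta>0$ there is a constant $z$ such that, with probability $1-\delta$, we have $C(T)\le M(T)+(\bar k+\eta)H(T)+z$ for all $T$ at once. We draw some consequences before turning to the proof.

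**Corollary 1.** *The following hold almost surely for Algorithm 1.*

*(a) If $\epsilon_t=\min\{1,at^{-\gamma}\}$ with $a>0$ and $0<\gamma\le1$, then $C(T)=M(T)+O(1)$.*

*(b) If $\epsilon_t=\min\{1,a(\log t)^{-\kappa}\}$ with $a,\kappa>0$, then*
$$C(T)\le M(T)+(\bar k+o(1))\sqrt{\frac{a\,v_K}{2K}}\,(\log T)^{1-\kappa/2}+O(1).$$

*(c) If $\epsilon_t\equiv\epsilon\in(0,1/2]$ and $r=\epsilon/(K-(K-1)\epsilon)$, then*
$$C(T)\le M(T)+(\bar k+o(1))\frac{\sigma r}{\sqrt{2\log(1+r)}}\log T.$$
*If the target's rewards are $\mathcal N(\mu_K,\sigma^2)$, then $H(T)\sim\sigma r\log T/\sqrt{2\log(1+r)}$.*

For the standard schedule, Corollary 1 of [1] gives $O(\sum_i\Delta_i\log T+\sigma K\sqrt{\log T})$ up to $\log\log$ factors. We obtain the exact second-order behavior.

**Corollary 2.** *Let $\epsilon_t=\min\{1,cK/t\}$, and suppose no rival has mean $\mu_K$. For Algorithm 1,*

$$\frac{C(T)-c\sum_i\Delta_i\log T}{\sqrt{c\log T}}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\sum_{i:\Delta_i>0}(\Delta_i^2+v_i)\Big).$$

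*The same holds with $M(T)$ in place of $C(T)$.*

The $\sqrt{\log T}$ term is therefore a centered fluctuation, to which arms worse than the target contribute nothing. By Proposition 1, no successful online attack improves on either term.

When exploration is rare, we need neither regularity nor light tails.

**Proposition 2.** *Assume only that rewards have a finite moment of some order $\nu\in(1,2)$. For any schedule with $n_T\to\infty$ and $n_T=O(T^{1-1/\nu})$, Algorithm 1 satisfies $C(T)\le M(T)+O(1)$ almost surely.*

Part of the gain over [1] comes from the analysis and part from the attack. For $\epsilon_t\propto t^{-\gamma}$ with $0\le\gamma<1$, the margin of [1] costs order $t^{1/2-\gamma}\sqrt{\log t}$ for each better rival. For $\gamma>1/2$ this is harmless, and our contribution there is the sharp bound, sure success and freedom from parameters. For $\gamma\le1/2$ it diverges, and the record margin is what removes it.

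For an arbitrary schedule, one can run Algorithm 1 with the margin of [1] in place of $m_t$. That version never fails, by Lemma 1 below. It agrees with the attack of [1] on their concentration event, so it also keeps their finite-time bound.

The proof of Theorem 1 starts with a deterministic description of the cost.

**Lemma 1.** *For any schedule, any rewards and any margins $m_t\ge0$, the target leads after every round $t\ge K$, and*

$$C_i(T)=\max_{s\in\tau_i(T)}\big[Y_i(s)+N_i(s)m_s\big]_+\qquad(i<K).$$

*A lift in round $u$ requires a rival whose latest pull $s<u$ satisfies $\hat\mu^0_K(s)-\hat\mu^0_K(u)>m_s$.*

In the remaining lemmas the schedule is regular. The next one bounds $D_s=\sup\{d(s,u):(s,u)\text{ admissible}\}$, the deepest dip starting at $s$.

**Lemma 2.** *Almost surely every $D_s$ is finite and $D_s=O(\log s/\sqrt{p_s})$. Moreover, for all large $s$ with $p_s\ge s^{-1/4}$,*
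$$D_s\le(\log s+3\log\log s)/\theta_s.$$

Call round $T$ *dense* if $p_T\ge(\log T)^{-3}$, and *sparse* otherwise. For dense $T$, let $L=\lceil\log^5T\rceil$ and $n=\lfloor T/(L\log T)\rfloor$. Cut the last $nL$ rounds up to $T$ into consecutive *blocks* $(s_j,s_j+L]$, $j=1,\dots,n$. Each block has some chance of containing a deep dip.

**Lemma 3.** *There is a constant $c_0$ such that the following holds for all large dense $T$. For each rival $i$, block $j$ and $a\in(0,1]$ there is an event $G_{ij}(a)$, determined by the draws in block $j$, with*
$$\mathbb P(G_{ij}(a))\ge T^{-a}e^{-c_0\sqrt{\log T}}.$$
*Almost surely, for all large dense $T$, whenever $G_{ij}(a)$ occurs there is a round $u$ in block $j$ such that arm $i$ is not pulled in $(s_j,u]$ and $d(s_j,u)\ge aw_T-1$.*

Together these two lemmas locate the record.

**Lemma 4.** *Almost surely, for all large dense $t$,*
$$\big(1-2(\log t)^{-1/3}\big)w_t\le R(t)\le(1+o(1))w_t.$$
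*Along sparse rounds, $\rho_i(t)\max\{R(t),D_t\}\to0$. Along all rounds, $R(t)=o(t)$.*

We also use some elementary facts about regular schedules, collected as Lemma 6 in the supplementary material.

*Proof of Theorem 1.* Success follows from Lemma 1.

We next show that there are only finitely many lifts. Every rival is pulled infinitely often. By Lemma 1, it therefore suffices to show that all late pulls $s$ of a rival $i$ satisfy

$$D_s\le N_K(s)m_s=\frac1{\rho_i(s)}+\big(1+(\log s)^{-1/4}\big)R(s).$$

If $s$ is sparse, the first term suffices by Lemma 4. If $s$ is dense, Lemma 4 shows that the second term is at least $(1+\tfrac12(\log s)^{-1/4})w_s$, which exceeds $D_s$ by Lemma 2. Hence $C_K(T)=O(1)$.

Lemma 4 and $\rho_i(s)/\bar\rho_s\to1$ give $N_i(s)m_s\le2+(1+o(1))h(s)$ for all large $s$. So by Lemma 1,

$$C_i(T)\le M_i(T)+(1+o(1))H(T)+O(1).$$

We use this for the $\bar k$ rivals with $\mu_i\ge\mu_K$. For any other rival, $Y_i(s)/N_i(s)\to\mu_i-\mu_K<0$ while $m_s\to0$, so Lemma 1 gives $C_i(T)=O(1)$. Summing over the arms finishes the proof. ∎

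## 4 Alice's Unavoidable Cost Against ε-Greedy Bob

If $H$ is bounded, Theorem 1 and Proposition 1 already show that Algorithm 1 is optimal up to a bounded amount. We now show that an unbounded $H$ has to be paid.

**Theorem 2.** *Suppose the schedule is regular and $H(T)\to\infty$. For every online attack, almost surely on the event that it succeeds,*

$$\limsup_{T\to\infty}\frac{C(T)-M(T)}{H(T)}\ge k.$$

When no rival ties with the target, $k=\bar k$ and Algorithm 1 attains equality. For $\epsilon_t=(\log t)^{-\kappa}$, bounded excess is possible exactly when $\kappa\ge2$. The theorem assumes nothing about the probability of success, so accepting a failure probability $\delta$ does not help Alice.

The idea is that an attacker who often holds a thin margin is caught by polynomially many dips, and must pay on the target each time. To turn a thick margin into excess cost, we need $Y_i$ to be close to its running maximum.

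**Lemma 5.** *Let $\mu_i>\mu_K$. There is $\lambda>0$ such that, as $T\to\infty$ along dense rounds, uniformly in $t\in[T/2,T]$ and $x>0$,*
$$\mathbb P\big(M_i(t)-Y_i(t)>x\big)\le2e^{-\lambda x}+o(1).$$

*Proof of Theorem 2.* Define the $\mathcal F_t$-measurable slack

$$g_i(t)=\frac{C_i(t)-Y_i(t)}{\rho_i(t)}+C_K(t).$$

Suppose the attack succeeds, arm $i$ is not pulled in $(s,u]$, and the target leads after round $u$. Multiply (2) at time $u$ by $N_K(s)/N_i(s)$, and use $N_K(s)\le N_K(u)$. This gives

$$C_K(u)-C_K(s)\ge d(s,u)-g_i(s).\tag{4}$$

Fix $\eta\in(0,1/3)$. Let $T\to\infty$ along rounds with $h(T)=H(T)$. These rounds are eventually dense, because $h\to0$ along sparse rounds. For a rival $i$ with $\mu_i>\mu_K$, call block $j$

- *exposed* if $g_i(s_j)\le(1-2\eta)w_T$;
- *hit* if it is exposed and $G_{ij}(1-\eta)$ occurs;
- *lagging* if $M_i(s_j)-Y_i(s_j)>\eta h(T)$.

Let $X_i$, $W_i$ and $U_i$ count the blocks of these three kinds, respectively.

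Given $\mathcal F_{s_j}$, an exposed block is hit with probability at least $\pi=T^{\eta-1}e^{-c_0\sqrt{\log T}}$. Conditioning block by block gives $\mathbb E\exp(-W_i+(1-e^{-1})\pi X_i)\le1$. Since $\pi n=T^{\eta-o(1)}$, Markov's inequality yields

$$\mathbb P\Big(X_i\ge\frac n{2K},\ W_i\le T^{\eta/2}\Big)\to0.$$

Since $h(T)\to\infty$, Lemma 5 and Markov's inequality also give $\mathbb P(U_i\ge n/(2K))\to0$. Pass to a subsequence of $T$ along which these probabilities are summable. Almost surely, all of these events eventually fail to occur.

Now fix such an outcome on which the attack succeeds. By Proposition 1(ii), the target leads from some round $t_1\ge t_0$ on. We may assume that the limit superior in the theorem is finite. Then (3) gives $C_K(T)=O(H(T))=O(\log T)$.

By (4) and Lemma 3, each hit block increases $C_K$ by at least $\eta w_T-1\ge1$. So $W_i=O(\log T)$, which forces $X_i<n/(2K)$. As $U_i<n/(2K)$ too, some block $j$ is neither exposed nor lagging for any of the $k$ better rivals.

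Put $t=s_j$. By Lemma 6, $\rho_i(t)/\bar\rho_T\to1$. Hence each better rival satisfies

$$C_i(t)+\frac{C_K(t)}K\ \ge\ Y_i(t)+\rho_i(t)g_i(t)\ \ge\ M_i(t)+(1-3\eta-o(1))h(T).$$

For every other rival, the left side is at least $M_i(t)-M_i(t_1)$ by (3). Adding the $K-1$ inequalities gives

$$C(t)-M(t)\ge k(1-3\eta-o(1))h(T)-O(1).$$

Finally $h(T)=H(T)\ge H(t)$, so the limit superior is at least $k(1-3\eta)$. Let $\eta\downarrow0$ along a sequence. ∎

## 5 Alice's Attack on Heavily Exploring Bob

If Bob explores more than half of the time, the rivals together may be pulled more often than the target. Raising the target can then be cheaper than lowering all of them, and even the first term of (1) can be improved.

**Theorem 3.** *Let $\epsilon_t\equiv\epsilon\in(0,1)$, write $p,q$ for $p_t,q_t$, and define*

$$f(\ell)=q\,|\ell-\mu_K|+p\sum_{i<K}[\mu_i-\ell]_+,\qquad f^*=\min_\ell f(\ell).$$

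*Every online attack has $\liminf C(T)/T\ge f^*$ almost surely on the event of success. There is an online attack, using none of $\epsilon$, $\sigma$ or the means, that always succeeds and has $C(T)/T\to f^*$ almost surely.*

The first term of (1) is $f(\mu_K)T$. If all rivals have the same gap, then $f(\mu_K)/f^*=\max\{1,(K-1)p/q\}$, which tends to $K-1$ as $\epsilon\to1$. The attack estimates a minimizer of $f$, raises the target to that level, and lowers the rivals to it.

## 6 Related Work

The closest work is [1]. It is the source of the model, the goal of capturing all exploitation rounds, and the rule of lowering a rival to a margin below the target. The telescoping behind our Lemma 1 also appears in its analysis.

Zuo [2] gave near-optimal attacks on UCB and Thompson sampling, along with a lower bound for $\epsilon$-greedy. With two Gaussian arms and $\epsilon_t=2c/t$, a budget of $c\Delta_1\log T/6$ leaves the better arm with more than $T/4$ pulls with probability $0.8$, for large $T$. That bound applies to a weaker goal than ours and determines the order of the cost. Liu and Shroff [3] attack learners whose algorithm is unknown, and Wang, Wang and Wang [7] study attacks that evade detection.

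Raising the target's rewards has been used in other attack models [3, 5]. Zeng et al. [6] optimize the split between promoting the target and suppressing rivals for offline injection of bounded rewards, and Theorem 3 is in a similar spirit. A clairvoyant attacker serves as an experimental baseline for online data poisoning in [8].

Our probabilistic tools are classical. The running maximum in Lemma 1 is the reflection map of queueing theory. The number $\theta_t$ is a Cramér–Lundberg exponent for a random walk that is killed when a rival is pulled, and we analyze it by the usual exponential change of measure [11]. The growth of $R(t)$ parallels the laws of Iglehart [9] and of Karlin and Dembo [10] for maximal segmental sums. We prove the versions we need, because our killing rate varies with time.

## 7 Conclusions and Future Work

For regular schedules and no ties with the target, the optimal cost of controlling $\epsilon$-greedy is the hindsight cost plus an excess of $(k+o(1))H(T)+O(1)$. A parameter-free attack that never fails stays within this excess, and every successful online attack reaches it at infinitely many horizons.

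Several questions remain. Our results are asymptotic, and the bounded terms are not explicit. When a rival ties with the target, we only place the optimal constant between $k$ and $\bar k$. Like [1], we allow unbounded manipulations, and the optimal excess for bounded or discrete reward spaces is open.

# Supplementary Material

We write $\bar\xi_t=\hat\mu^0_K(t)-\mu_K$. We repeatedly use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$. The limit theorems we quote can be found in [12].

## A Details on the hindsight cost and regular schedules

**Proof of Proposition 1.** (i) The strong law gives $\limsup N_i(t)/t\le1/(2K)$ and $\liminf N_K(t)/t\ge(K+1)/(2K)$. So $\limsup\rho_i(t)\le1/(K+1)$, and $t_0$ exists. By (2) and the monotonicity of costs,

$$C_i(T)+C_K(T)/K\ge\max_{t_1\le t\le T}[Y_i(t)]_+\ge M_i(T)-M_i(t_1).$$

Summing over the $K-1$ rivals gives the second inequality in (3).

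(ii) Let $E_t\in\mathcal F_{t+1}$ be the event that the target does not lead after round $t$ and Bob exploits in round $t+1$. Lévy's extension of the Borel–Cantelli lemma states that, almost surely, infinitely many $E_t$ occur if and only if $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$. Each round without the lead contributes $1-\epsilon_{t+1}$ to this sum, and this is eventually bounded away from zero. On the event of success no $E_t$ occurs, so there are only finitely many such rounds. ∎

**Lemma 6.** *For a regular schedule, the following hold.*

*(a) $\Lambda'(\theta_t)\asymp\theta_t\asymp\sqrt{p_t}$, and $(s/u)^2\theta_s\le\theta_u\le\theta_s$ for all large $s\le u$.*

*(b) $\bar\rho_t=O(p_t\log(1/p_t))$, and $\bar\rho_t/\bar\rho_T\to1$ uniformly for $t\in[T-T/\log T,T]$. Also $h(t)=O(\log t)$, and $h(t)\to0$ along sparse rounds.*

*(c) Almost surely every arm is pulled infinitely often, $\rho_i(t)/\bar\rho_t\to1$, and for all large $t$,*

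$$N_K(t)\ge t/2,\qquad|\bar\xi_t|\le3\sigma\sqrt{\frac{\log t}t},\qquad|Y_i(t)-(\mu_i-\mu_K)N_i(t)|\le5\sigma\sqrt{t\log t}.$$

*Proof.* (a) The function $\Lambda$ is smooth, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''>0$. So it increases to infinity on $[0,\infty)$, and on bounded intervals $\Lambda(\theta)\asymp\theta^2$ and $\Lambda'(\theta)\asymp\theta$. Thus $\theta_t$ is well defined and bounded, and the first claim follows.

For large $s\le u$, regularity gives $a=p_u/p_s\in[s/u,1]$. Since $(K-1)p_s\le q_s$, we have $q_s\le q_u\le(2-a)q_s\le q_s/a$. Therefore $a^2p_s/q_s\le p_u/q_u\le p_s/q_s$. The map $x\mapsto\Lambda^{-1}(\log(1+x))$ is increasing, concave and zero at zero, which gives the second claim.

(b) By regularity, $tp_t$ is eventually bounded away from zero, and

$$\mathbb EN_1(t)\le O(1)+\sum_{s\le t}\min\{1,tp_t/s\}=O\big(tp_t\log(1/p_t)\big).$$

Eventually $q_t\ge(K+1)/(2K)$, so $\mathbb EN_K(t)\ge t/2$ for large $t$. This bounds $\bar\rho_t$.

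Also $\mathbb EN_1(t)\ge tp_t/2$ for large $t$. Between $t$ and $T$, the two expected counts grow by at most $(T-t)p_t$ and $T-t$. This gives the uniform limit.

Finally, (a) gives $h(t)=O(\sqrt{p_t}\log(1/p_t)\log t)$, which implies both claims about $h$.

(c) A sum of independent indicators whose means have a divergent sum is almost surely asymptotic to its mean. This gives the claims about counts. By Hoeffding's inequality and Borel–Cantelli, the average of the first $N$ rewards of an arm is within $2\sigma\sqrt{\log N/N}$ of its mean for all large $N$. The last two bounds follow. ∎

## B Details on the record attack

**Proof of Lemma 1.** Alice never lowers the target, so $\hat\mu_K\ge\hat\mu^0_K$. Step 1 therefore leaves the pulled rival no higher than the target, and step 2 restores the lead by definition. By induction the target always leads.

The requirement in step 1 at round $s$ is equivalent to $C_i(s)\ge Y_i(s)+N_i(s)m_s$. Meeting these requirements with the least nonnegative increments produces the stated running maximum.

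A lift in round $u$ requires $\hat\mu^0_K(u)<\hat\mu_i(u)$ for some rival $i$. If $s$ is its latest pull, then $\hat\mu_i(u)=\hat\mu_i(s)\le\hat\mu^0_K(s)-m_s$. ∎

For the next two proofs, put $\chi_v=-\xi_v\mathbf 1\{J_v=K\}$ and $V(s,u)=\sum_{s<v\le u}\chi_v$. Expanding the averages gives

$$d(s,u)=\frac{N_K(s)}{N_K(u)}\Big(V(s,u)+\big(N_K(u)-N_K(s)\big)\bar\xi_s\Big).\tag{5}$$

For a rival $i$ and $\theta>0$, let

$$Z_v=\mathbf 1\{J_v\ne i\}\,e^{\theta\chi_v},\qquad z_v=\mathbb EZ_v=1-p_v+q_v\big(e^{\Lambda(\theta)}-1\big).\tag{6}$$

Then $z_v\le1$ if $\theta\le\theta_v$, and $z_v\ge1$ if $\theta\ge\theta_v$.

**Proof of Lemma 2.** We always have $D_s\le2s\sup_{u\ge s}|\bar\xi_u|$. By Lemma 6(c) this is finite, and at most $6\sigma\sqrt{s\log s}$ for large $s$.

Let $l=\lceil6\log s/p_s\rceil$. If $l>s$, then $s<6\log s/p_s$, and the bound just given is already $O(\log s/\sqrt{p_s})$.

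Suppose $l\le s$. Then $p_v\ge p_s/2$ on $(s,s+l]$, so some rival is missed in this interval with probability at most $Ks^{-3}$. The $\chi_v$ are independent, centered and $\sigma^2$-sub-Gaussian, so Ville's inequality gives

$$\mathbb P\Big(\max_{s\le u\le s+l}V(s,u)\ge2\sigma\sqrt{l\log s}\Big)\le s^{-2}.$$

Both probabilities are summable. So for all large such $s$, every admissible pair $(s,u)$ has $u<s+l$, and (5) gives

$$D_s\le2\sigma\sqrt{l\log s}+l|\bar\xi_s|\le5\sigma\sqrt{l\log s}=O(\log s/\sqrt{p_s}).$$

Now suppose $p_s\ge s^{-1/4}$, so that $l=O(s^{1/4}\log s)$. Take $\theta=\theta_{s+l}$ in (6). For each rival, $\prod_{s<v\le u}Z_v$ is a supermartingale on $s\le u\le s+l$. By Ville's inequality, except with probability $K/(s\log^2s)$, every admissible pair with $u\le s+l$ has

$$V(s,u)\le(\log s+2\log\log s)/\theta.$$

These probabilities are summable too. By Lemma 6, $\theta\ge(1-O(s^{-1/2}))\theta_s$ and $l|\bar\xi_s|\to0$. Since $\theta_s$ is bounded, (5) yields the second claim. ∎

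**Proof of Lemma 3.** Write $s=s_j$. Let $G_{ij}(a)$ be the event that some $u\in(s,s+L]$ has $V(s,u)\ge aw_T$ and no pull of $i$ in $(s,u]$.

For dense $T$, both $L$ and $w_T$ are at most polylogarithmic in $T$. On this event, (5) and Lemma 6(c) therefore give, for large $T$,

$$d(s,u)\ge aw_T-\frac{Lw_T}{N_K(s)}-L|\bar\xi_s|\ge aw_T-1.$$

To bound the probability, take $\theta=\theta_s$ in (6). By Lemma 6(a), $\theta_T\le\theta\le(1+O(1/\log T))\theta_T$. For $v>s$ we have $1\le z_v\le e^{\Lambda(\theta)}$.

Let $\mathbb Q$ be the law under which the rounds $v>s$ are independent and round $v$ has density $Z_v/z_v$ with respect to its original law. Under $\mathbb Q$, arm $i$ is never pulled, and $\mathbb Q(J_v=K)=q_ve^{\Lambda(\theta)}/z_v\ge1/2$. Hence

$$\tfrac12\Lambda'(\theta)\le\mathbb E_{\mathbb Q}\chi_v\le\Lambda'(\theta),\qquad\mathbb E_{\mathbb Q}\chi_v^2\le\Lambda''(\theta)+\Lambda'(\theta)^2=O(1).$$

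Put $y=B\sqrt{\log T}/\theta$, with a constant $B$ chosen below. For large $T$ we have $y\le w_T$. Let $m$ be the least integer with $\mathbb E_{\mathbb Q}V(s,s+m)\ge aw_T+y$. Then

$$m=O(\log T/\theta^2)=O(\log^4T),$$

with constants that do not depend on $B$. In particular $m\le L$.

Choose $B$ so large that $\operatorname{Var}_{\mathbb Q}V(s,s+m)\le y^2/2$. By Chebyshev's inequality, the event

$$A=\{aw_T\le V(s,s+m)\le aw_T+2y+\Lambda'(\theta)\}$$

has $\mathbb Q(A)\ge1/2$. Changing measure and using $z_v\ge1$, we get

$$\mathbb P(G_{ij}(a))\ge\mathbb E_{\mathbb Q}\big[\mathbf 1_A\,e^{-\theta V(s,s+m)}\big]\ge\tfrac12\exp\big(-a\log T-2B\sqrt{\log T}-O(1)\big).$$

All constants are uniform in $a$, $i$ and $j$. ∎

**Proof of Lemma 4.** Apply Lemma 3 with $T=t$, $i=1$ and $a=1-(\log t)^{-1/3}$. The blocks are independent, so the probability that no $G_{1j}(a)$ occurs is at most

$$\exp\Big(-\frac nt\,e^{(\log t)^{2/3}-c_0\sqrt{\log t}}\Big)\le t^{-2}$$

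for large $t$. By Borel–Cantelli, $R(t)\ge aw_t-1$ for all large dense $t$. Since $w_t=\Omega(\log t)$, the lower bound follows.

For the upper bound, use $R(t)\le\max_{s\le t}D_s$ and Lemma 2. Finitely many initial $s$ contribute $O(1)$. A large $s\le t$ with $p_s\ge s^{-1/4}$ contributes at most $(\log t+3\log\log t)/\theta_t$. If instead $p_s<s^{-1/4}$, then $p_s\ge p_t\ge(\log t)^{-3}$ forces $s<\log^{12}t$. In that case $D_s=O(\log\log t/\sqrt{p_t})=o(w_t)$.

For every $t$, dense or not, Lemma 2 gives $\max_{s\le t}D_s=O(\log t/\sqrt{p_t})=O(w_t)$. So $\rho_i(t)\max\{R(t),D_t\}=O(h(t))$, which tends to zero along sparse rounds. Also $R(t)=O(\sqrt t\log t)$, because $tp_t$ is bounded below. ∎

**Proof of Corollary 1.** (a) All large rounds are sparse, so $H$ is bounded. The upper bound is Theorem 1 and the lower bound is Proposition 1.

(b) Here $\bar\rho_t\sim p_t$. Since $\Lambda(\theta)\sim v_K\theta^2/2$ as $\theta\to0$, we have $\theta_t\sim\sqrt{2p_t/v_K}$. Thus $h(t)\sim\sqrt{v_Kp_t/2}\,\log t$.

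(c) Here $\bar\rho_t\to r$ and $\theta_t$ is constant. The bound $\Lambda(\theta)\le\sigma^2\theta^2/2$ gives $\theta_t\ge\sqrt{2\log(1+r)}/\sigma$, with equality in the Gaussian case. ∎

**Proof of Corollary 2.** By Corollary 1(a) it suffices to treat $M(T)$. Let $S_i(N)$ be the sum of the first $N$ pre-attack rewards of arm $i$, minus $N\mu_K$. This random walk is independent of $(J_t)$. By Lemma 6(c), $N_i(t)\bar\xi_t\to0$, so $Y_i(t)=S_i(N_i(t))+o(1)$.

If $\mu_i<\mu_K$, then $M_i$ is bounded. If $\mu_i>\mu_K$, time reversal shows that $\max_{0\le m\le N}S_i(m)-S_i(N)$ has the law of $\max_{0\le m\le N}(-S_i(m))$, which is tight in $N$. Hence

$$M(T)=\sum_{t\le T}\mathbf 1\{\mu_{J_t}>\mu_K\}(r^0_t-\mu_K)+O_{\mathbb P}(1).$$

The summands are independent. For $t>K$ they have mean $p_t\sum_i\Delta_i$, variance $p_t\sum_{i:\Delta_i>0}(\Delta_i^2+v_i)-O(p_t^2)$, and third absolute moment $O(p_t)$. Since $\sum_{t\le T}p_t=c\log T+O(1)$, Lyapunov's central limit theorem applies. ∎

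**Proof of Proposition 2.** Almost surely every rival is pulled infinitely often, $N_K(t)\sim t$, and $\rho_i(t)=O(t^{-1/\nu})$.

The Marcinkiewicz–Zygmund law states that a sum of $N$ centered i.i.d. variables with a finite moment of order $\nu\in(1,2)$ is almost surely $o(N^{1/\nu})$. So $D_s\le2s\sup_{u\ge s}|\bar\xi_u|=o(s^{1/\nu})$, and hence $R(s)=o(s^{1/\nu})$.

It follows that $\rho_i(s)D_s\to0$, so there are finitely many lifts, as in the proof of Theorem 1. It also follows that $N_i(s)m_s\to1$, so Lemma 1 gives $C_i(T)\le M_i(T)+O(1)$. ∎

## C Details on the lower bound

**Proof of Lemma 5.** Let $t'=t-\lceil T^{3/4}\rceil$ and $b_*=B\sqrt{p_T}$, for a large constant $B$. With probability $1-o(1)$, uniformly in $t$, all of the following hold:

1. $|Y_i(s)-\Delta_iN_i(s)|\le T^{3/5}$ for all $K\le s\le T$;
2. $|\bar\xi_s|\le T^{-1/3}$ and $\rho_i(s)\le\min\{1,b_*\}$ for all $s\in[T/4,T]$;
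3. $N_i(t)-N_i(t')\ge T^{2/3}$.

The first two follow from Lemma 6, because $\bar\rho_s=O(\sqrt{p_s})$ and $p_s\le4p_T$ on $[T/4,T]$. The third follows from Chebyshev's inequality, because the mean is at least $T^{3/4}/\log^3T$.

By items 1 and 3, $Y_i(t)$ is positive and exceeds $Y_i(s)$ for every $s\le t'$. For $t'<s\le t$ we use the identity

$$Y_i(s)-Y_i(t)=-\sum_{\substack{s<v\le t\\J_v=i}}(\Delta_i+\xi_v-\bar\xi_t)+\rho_i(s)\sum_{\substack{s<v\le t\\J_v=K}}(\xi_v-\bar\xi_t).$$

By item 2, the right side is at most $\max_{b\in\{0,b_*\}}\sum_{s<v\le t}\zeta^b_v$, where

$$\zeta^b_v=-\mathbf 1\{J_v=i\}(\Delta_i+\xi_v)+b\,\mathbf 1\{J_v=K\}\xi_v+T^{-1/3}.$$

For fixed $b$ these variables are independent, and

$$\mathbb Ee^{\lambda\zeta^b_v}\le e^{\lambda T^{-1/3}}\Big[1+p_v\big(e^{-\lambda\Delta_i+\lambda^2\sigma^2/2}-1\big)+\big(e^{\lambda^2\sigma^2b_*^2/2}-1\big)\Big].$$

Since $b_*^2\le B^2p_v$, a small constant $\lambda>0$ makes the bracket at most $1-\lambda\Delta_ip_v/4$. Since $p_v\ge(\log T)^{-3}$, the whole expression is then at most 1 for large $T$. Apply Ville's inequality in the order $v=t,t-1,\dots$, once for each of the two values of $b$. ∎

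## D Details on heavy exploration

**Proof of Theorem 3.** *Lower bound.* By Proposition 1(ii), the target leads after every large round $T$. With $\ell=\hat\mu_K(T)$, this implies

$$C(T)\ge N_K(T)\,|\ell-\hat\mu^0_K(T)|+\sum_{i<K}N_i(T)\,[\hat\mu^0_i(T)-\ell]_+.$$

As a function of $\ell$, the right side is minimized at one of the points $\hat\mu^0_1(T),\dots,\hat\mu^0_K(T)$. By the strong law, its minimum divided by $T$ tends to $\min_if(\mu_i)=f^*$.

*The optimal level.* Let $j=\lfloor q/p\rfloor$. Let $\ell^*$ be the larger of $\mu_K$ and the $(j+1)$-st largest rival mean, the latter being $-\infty$ if $j\ge K-1$. The right derivative of $f$ at $\ell^*$ is at least $q-jp\ge0$. The left derivative is at most $q-(j+1)p<0$ if $\ell^*>\mu_K$, and at most $-q$ otherwise. So $f(\ell^*)=f^*$.

For $t>K$, Alice computes $\ell_t$ by the same formula from the pre-attack averages, with $j$ replaced by $\lfloor N_K(t)/N_1(t)+t^{-1/4}\rfloor$. Almost surely $N_K(t)/N_1(t)=q/p+o(t^{-1/4})$. So this integer eventually equals $j$, and $\ell_t\to\ell^*$. For $t\le K$ she uses $\ell_t=\hat\mu^0_K(t)$.

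*The attack.* When a rival $i$ is pulled, Alice subtracts the least nonnegative amount that makes $\hat\mu_i(t)\le\min\{\ell_t,\hat\mu_K(t)\}$. When the target is pulled in a round $t>K$, she adds the least nonnegative amount that makes $\hat\mu_K(t)\ge\max\{\ell_t,\max_{i<K}\hat\mu_i(t)\}$. The target then always leads.

Every arm is pulled infinitely often, so $\limsup\hat\mu_i(t)\le\ell^*\le\liminf\hat\mu_K(t)$ for every rival $i$. As in Lemma 1, the costs are running maxima:

$$C_i(T)=\max_{s\in\tau_i(T)}N_i(s)\big[\hat\mu^0_i(s)-\min\{\ell_s,\hat\mu_K(s)\}\big]_+\le\big(p\,[\mu_i-\ell^*]_++o(1)\big)T,$$

$$C_K(T)=\max_{u\in\tau_K(T),\,u>K}N_K(u)\big[\max\{\ell_u,\max_{i<K}\hat\mu_i(u)\}-\hat\mu^0_K(u)\big]_+\le\big(q(\ell^*-\mu_K)+o(1)\big)T.$$

Adding these gives $\limsup C(T)/T\le f^*$, which matches the lower bound. ∎
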